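# The Exact Feasibility Exponent of the Weighted Nonmonotone Area Filter

Claude

*Autonomous unpublished manuscript*

The nonmonotone filter test of Su, Liu, and Lu accepts a point when its contribution to the dominated area, or a weighted mean of recent contributions, is at least $\gamma h^2$, where $h$ is the constraint violation. For every fixed vector of weights, we find the least exponent $p$ such that $\sum h_k^p<\infty$ along all bounded sequences that pass the test. The exponent is computed by a finite recursion. Its possible values are exactly $2,3,4,5,8,9,16,17,\dots$ and $\infty$, and the plain mean of the latest $M+1$ contributions gives $p=2^M+1$. When $p$ is finite, the worst-case number of points with $h\ge\epsilon$ that the test allows is of order $\epsilon^{-p}$. When $p=\infty$, the associated trust region algorithm can cycle through infeasible points of a smooth regular problem.

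## 1. Introduction

We study the acceptance mechanism of a class of methods for the problem
$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{P}$$
where $f:R^n\to R$ and $c:R^n\to R^m$ are smooth. A point is represented by the pair $(h,f)$, where $h=\|c(x)\|^2$.

Filter methods were introduced by Fletcher and Leyffer [1]. In their convergence theory, the task of the filter is to force $h$ to zero [2]. Gould and Toint [3] proposed to judge a trial point by the area that it adds to the region dominated by the filter. They compare a sum of such contributions with the corresponding sum of squared violations, which makes the violations square summable. Su, Liu, and Lu [4] replaced this by a test involving a convex combination of contributions and only the latest violation. They concluded that $h_k\to0$, with no restriction on the weights. A different nonmonotone filter was studied by Shen et al. [5].

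For a scalar objective, the basic nonmonotone rules are those of Grippo et al. [6] and Zhang and Hager [7]. Complexity results for such rules bound the time until the first good iterate, and recover the exponent of the monotone method [8, 9]. Rates for the whole sequence are known under Kurdyka–Łojasiewicz conditions [10, 11]. To our knowledge, no rate is known for the weighted area test.

In this paper we ask how much feasibility is lost by averaging the areas: how many accepted points can have $h\ge\epsilon$? For fixed weights and bounded pairs we obtain the exact order. The answer depends first on a number $\rho$, the area that may be given back after one unit has been gained.

- If $\rho<1$, the exponent is $2$, as in [3].
- If $\rho=1$, then $h_k\to0$, but the exponent is $2^l+1$ or $2^{l+1}$ for some $l\ge1$, and we determine which. This case contains the equal weights.
- If $\rho>1$, the test admits infeasible cycles, and the convergence theorem of [4] fails.

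The exponents in the middle case come from the geometry of the filter: a point gains area only to its right and loses area only to its left. Our upper bounds hold however the trial points are computed. Our lower bounds for finite exponents concern the test itself, and we do not claim that a particular step computation attains them. Stationarity, which depends on the step computation, is not treated.

The use of a minimum over a moving window goes back to [6]. The factorization in Lemma 3 was suggested by the hidden Minkowski matrices of complementarity theory [12]. No result of these papers is needed in the proofs.

Section 2 describes the filter, and Section 3 defines the exponent. Section 4 constructs slow and periodic sequences. The upper bounds and the main theorems are in Section 5, and examples are in Section 6.

## 2. The Dominated Area and the Averaged Test

Fix $\kappa>0$, $\gamma\in(0,1)$, an integer $M\ge1$, and weights $\lambda_0,\dots,\lambda_M\ge0$ with sum $1$. A filter $\mathcal F$ is a finite set of pairs. Its dominated region is
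$$\mathcal D=\{(h,f): h>h',\ f>f'\ \text{for some }(h',f')\in\mathcal F\}.$$
A pair $z=(h,f)$ is *entered* as follows; this is a compact form of [4, (16)–(22)].

If $z\notin\mathcal D$, let $h^*,f^*$ be the largest coordinates occurring in $\mathcal F\cup\{z\}$. The contribution of $z$ is
$$\alpha=\operatorname{area}\big(([h,h^*+\kappa]\times[f,f^*+\kappa])\setminus\mathcal D\big), \tag{1}$$
and $z$ is added to $\mathcal F$.

If $z\in\mathcal D$, its contribution is
$$\alpha=-\operatorname{area}\big(\mathcal D\cap([0,h]\times(-\infty,f])\big). \tag{2}$$
The set $\mathcal P$ of entries dominating $z$ is then replaced by $(h^{\mathcal P}_{\min},f)$ and $(h,f^{\mathcal P}_{\min})$. This removes from $\mathcal D$ exactly the set measured in (2).

Let pairs $z_k=(h_k,f_k)$, $k\ge0$, be entered successively into an initially empty filter. Denote their contributions by $\alpha_k$, and put $\alpha_k=0$ for $k<0$. The sequence is *admissible* if, for all $k$,
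$$\max\Big\{\alpha_k,\ \sum_{i=0}^M\lambda_i\alpha_{k-i}\Big\}\ge\gamma h_k^2. \tag{3}$$
This is test (24) of [4], with weights depending on the age of a contribution and with $k$ counting filter updates. The sum printed there omits the current contribution, while the sum used in [4, (41)] includes it. We cover both readings by allowing $\lambda_0=0$.

**Lemma 1.** *Suppose that all $z_k$ lie in $[0,\bar h]\times[\underline f,\bar f]$. Put $\Phi=\bar f-\underline f$ and $Q=[0,\bar h+\kappa]\times[\underline f,\bar f+\kappa]$. Then, for all $k$ and all $\sigma\ge0$ (with $0^0=1$),*
$$\alpha_k\ge-\Phi h_k,\qquad \sum_{i=0}^k\alpha_ih_i^\sigma\le\iint_Qh^\sigma\,dh\,df. \tag{4}$$

*Proof.* All entries stay in the given box, so (2) gives the first inequality. An undominated $z_i$ adds to $\mathcal D\cap Q$ a set of area at least $\alpha_i$, on which $h\ge h_i$. A dominated $z_i$ removes a set of area $-\alpha_i$, on which $h\le h_i$. In both cases the increment of $\iint_{\mathcal D\cap Q}h^\sigma$ is at least $\alpha_ih_i^\sigma$. Summing gives the second inequality. □

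Our constructions begin by entering two *anchors* $(R,T_0)$ and $(R_0,T)$, where $R_0<R$ and $T_0<T$. All later pairs lie in $[R_0,R]\times[T_0,T]$. The filter is then described by its *profile*
$$u(t)=\min\{h':(h',f')\in\mathcal F,\ f'<t\},\qquad T_0<t\le T.$$
This function is nonincreasing, and initially $u\equiv R$.

**Lemma 2.** *In this situation, entering $(h,f)$ replaces $u(t)$ by $\max\{u(t),h\}$ for $t\le f$, and by $\min\{u(t),h\}$ for $t>f$. The contribution equals the decrease of $\int_{T_0}^Tu$.*

*Proof.* The anchors dominate no point of the rectangle, so they are never removed, and $h^*=R$, $f^*=T$. The section of $\mathcal D$ at height $t$ is $(u(t),\infty)$ for $T_0<t\le T$ and $(R_0,\infty)$ for $t>T$.

For an undominated pair, $u(t)\ge h$ already holds for $t\le f$. The update takes the minimum above $f$, and (1) equals $\int_f^T(u-h)^+$. For a dominated pair, $u(t)<h$ already holds for $t>f$. The update takes the maximum for $t\le f$, and (2) equals $-\int_{T_0}^f(h-u)^+$. □

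## 3. The Exponent of a Weight Vector

If $\lambda_0=0$, put $\rho=\infty$. Otherwise let $w_k=\lambda_k/\lambda_0$, with $w_k=0$ for $k>M$, and define for $k\ge1$
$$e_k=w_k-\sum_{i=1}^{k-1}a_iw_{k-i},\qquad a_k=\max\{e_k,0\},\qquad b_k=\max\{-e_k,0\}. \tag{5}$$
Then $a_k=0$ for $k>M$ and $b_k=0$ for $k>2M$. The supports $S_a$ and $S_b$ of these sequences are disjoint. Put
$$\rho=a_1+\dots+a_M.$$
If the right side of (3) were zero, then $a_1,a_2,\dots$ would be the successive largest losses allowed after a unit gain.

For any real sequence $\alpha_k$ vanishing for $k<0$, define the *credit* $\chi_k$ and an auxiliary sequence $V_k$ by
$$\chi_k=\sum_{i=1}^Mw_i\alpha_{k-i},\qquad V_k=\alpha_k+(a*V)_k. \tag{6}$$
Here $V_k=0$ for $k<0$ and $(a*V)_k=\sum_{i\ge1}a_iV_{k-i}$. The weighted sum in (3) is $\lambda_0(\alpha_k+\chi_k)$.

**Lemma 3.** *If $\lambda_0>0$, then*
$$\chi_k=(a*V)_k-(b*V)_k,\qquad \sum_{i=0}^k\alpha_i=\sum_{i=0}^k(1-a_1-\dots-a_i)V_{k-i}. \tag{7}$$
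*If $\rho=1$, then $\sum b_i=1$, and $d=\gcd S_a$ divides every element of $S_b$.*

*Proof.* By (5), $w_k+b_k=\sum_{i=1}^ka_iw_{k-i}$ for $k\ge1$. In terms of generating functions,
$$(1-a(z))\,w(z)=1-b(z).$$
Since $\alpha(z)=(1-a(z))V(z)$, we get $\alpha_k+\chi_k=V_k-(b*V)_k$, which is the first identity. The second follows by summing (6).

If $\rho=1$, setting $z=1$ gives $\sum b_i=1$. The first equation of the proof shows by induction that $w_k=b_k=0$ whenever $d\nmid k$. □

Suppose now that $\rho=1$, and let $s=\max S_a$. For each $j\in\{0\}\cup S_a$ we define a sequence of *levels*. Put $n_k=\infty$ for $k<0$ and $n_0=n_j=0$. For every other $k\ge1$ put
$$n_k=\max\{n_k^a,\ \min\{n_k^b,\ n_k^a+1\}\},\qquad n_k^a=\min_{i\in S_a}n_{k-i},\quad n_k^b=\min_{i\in S_b}n_{k-i}. \tag{8}$$
Thus $n_k=n_k^a+1$ if $n_k^b>n_k^a$, and $n_k=n_k^a$ otherwise. Level $n$ stands for the order of magnitude $\zeta^{2^n}$ as $\zeta\downarrow0$, and level $\infty$ stands for zero. Set
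$$m_j=\min_{M-s<k\le M}n_k,\qquad q_j=2^{m_j},\qquad q=q_0,\qquad q'=\max_{j\in S_a}q_j.$$

The *exponent* of the weights is
$$p=\begin{cases}2,&\rho<1,\\ \max\{q+1,\ 2q'\},&\rho=1,\\ \infty,&\rho>1.\end{cases} \tag{9}$$

**Lemma 4.** *Let $\rho=1$ and $j\in\{0\}\cup S_a$.*

*(a) If $n_k<\infty$, then $d\mid k$ and $n_k\le k$. If $j=0$, then $n_k\ge1$ for all $k\ge1$.*

*(b) We have $2\le q\le2^M$ and $q'\le\min\{q,2^{M-1}\}$.*

*(c) We have $n_k\le m_j$ for all sufficiently large multiples $k$ of $d$.*

*Proof.* (a) Both statements follow by induction. For the second, $n_k^a=0$ forces $k\in S_a$. Then $k\notin S_b$, so $n_k^b\ge1$ and $n_k=1$.

(b) The interval $M-s<k\le M$ consists of positive integers and contains a number $j+is$ with $i\ge0$. By (8), $n_{j+is}\le i\le M-j$. Together with (a), this gives the numerical bounds. Since (8) is monotone in the earlier levels, $q'\le q$.

(c) For $0<\zeta<1$, put $v_k=0$ for $k<0$ and $v_0=\zeta$. If $j\ne0$, put $v_j=(a*v)_j$. For every other $k\ge1$ put
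$$v_k=\min\{(a*v)_k,\ (b*v)_k+(a*v)_k^2\}.$$
By induction, $v_k$ is of exact order $\zeta^{2^{n_k}}$ for each fixed $k$.

The numbers $\alpha_k=v_k-(a*v)_k$ are nonpositive for $k\ge1$. Their credits are therefore nonpositive for $k>M$. By (7), $(a*v)_k\le(b*v)_k$ for these $k$, and hence $n_k=n_k^a$ for $k>M$.

Let $k_0$ attain $m_j$. Since $k_0+s>M$, we have $n_k\le m_j$ whenever $k-k_0-s$ is a sum of elements of $S_a$. This includes all large multiples $k$ of $d$. □

## 4. Slow and Periodic Admissible Sequences

In Lemmas 5 and 6 we use the anchors $(R,-5)$ and $(0,T)$, where $R=\min\{\kappa,1\}$ and $T=M+1$. Both pass (3), as does every pair with $h=0$. The *idle* pair $(0,T)$ leaves $u$ unchanged and contributes zero. A *strip* is an interval $(t,t']\subset(-5,T]$ of heights, and $U_r$ denotes the strip $(r-1,r]$.

The first lemma shows how nearly all of a gain can be given back.

**Lemma 5.** *Let $\rho=1$, $j\in\{0\}\cup S_a$, and $C_0\ge1$. There are $C\ge1$ and $\zeta_0>0$, depending only on $\lambda,\gamma,R,C_0$, with the following property.*

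*Let $0<\zeta\le\zeta_0$. Let $I_0,\dots,I_M$ be disjoint strips in increasing order, where $I_0$ has length $\tau\in(0,1]$ and the others have length $1$. Suppose that an admissible sequence ends with $M$ zero contributions followed by a contribution $G\in[0,C_0\tau\zeta]$, and that now $u\le C_0\zeta^{2^r}$ on each $I_r$. Then it has an admissible continuation by $2M$ pairs, the last $M$ of them idle, such that:*

*(a) each new pair is idle, or is a dominated pair $(y,\max I_r)$ with $y\le C\zeta^{2^r}$;*

*(b) the sum of $G$ and the new contributions lies in $[0,C\zeta^{q_j}]$;*

*(c) if $j\ne0$, the $j$th new pair is idle and has credit at least $a_jG-C\zeta^2$.*

We call this continuation a *cascade*.

*Proof.* Give the contribution $G$ the index $0$. Since it is preceded by $M$ zeros, we may compute $\chi_k$ and $V_k$ as if all earlier contributions vanished. Thus $V_0=G$. For $k=1,\dots,M$ we maintain
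$$\alpha_k\le0,\qquad 0\le V_k\le C\zeta^{2^{n_k}},\qquad u\le C\zeta^{2^r}\ \text{on every }I_r, \tag{10}$$
increasing $C$ at each of these finitely many steps.

If $k=j$ or $\chi_k\le0$, enter the idle pair. Then $V_k=(a*V)_k$. This is at most $C\zeta$, and it is at most $(b*V)_k$ when $\chi_k\le0$. So (10) holds.

Otherwise $0<\chi_k\le(a*V)_k$. Hence $r=n_k^a$ is finite, and $r\le M$ by Lemma 4(a). Let $y>0$ be the unique solution of
$$\ell(y)+\frac{\gamma}{\lambda_0}y^2=\chi_k,\qquad \ell(y)=\int_{-5}^{\max I_r}(y-u(t))^+dt. \tag{11}$$
Then $y\le\sup_{I_r}u+\chi_k/|I_r|$. If $r\ge1$, we use $\chi_k\le(a*V)_k\le C\zeta^{2^r}$. If $r=0$, we use $\chi_k\le w_kG\le C\tau\zeta$, which holds because $\alpha_1,\dots,\alpha_{k-1}\le0$. In both cases $y\le C\zeta^{2^r}$, so $y\le R$ if $\zeta_0$ is small.

If $\ell(y)>0$, enter $(y,\max I_r)$. This pair is dominated, and it passes (3) by (11). If $\ell(y)=0$, enter the idle pair. Either way $\alpha_k=-\ell(y)$, and (6), (7) give
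$$V_k=(b*V)_k+\frac{\gamma}{\lambda_0}y^2\le(a*V)_k.$$
Comparison with (8) gives the bound on $V_k$. The profile is unchanged above $I_r$, and elsewhere it becomes at most $\max\{u,y\}$. Thus (10) is preserved.

Append $M$ idle pairs. By (7), the total contribution is a nonnegative combination of the $V_k$ with $M-s<k\le M$, which proves (b). Finally, if $j\ne0$, then $b_j=0$, and Lemma 4(a) gives $V_k\le C\zeta^2$ for $0<k<j$. Now (7) proves (c). □

A state has *floor* $\omega$ if $u=R$ on $(-5,\omega]$. It is *clean* if, in addition, $u=0$ above $\omega$ and the last $M$ contributions are zero. From a state with floor $\omega$, a clean state is reached by entering $(0,\omega)$ and $M$ idle pairs.

**Lemma 6.** *Let $\rho\le1$. There is a constant $C$ such that the following holds for all small $\epsilon>0$ and all integers $N\ge1$. Suppose that a clean state has floor $\omega$ with*
$$-4+C(\epsilon+N\epsilon^p)\le\omega\le-3.$$
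*Then some admissible continuation contains at least $N$ pairs with $h\ge\epsilon/C$, lowers the floor by at most $C(\epsilon+N\epsilon^p)$, and ends in a clean state.*

*Proof.* If $\rho<1$, enter $(\epsilon,\omega-2i\epsilon^2/R)$ for $i=1,\dots,N$. For $\epsilon\le R/2$, each contributes at least $\epsilon^2$. Then clean the state.

Let $\rho=1$. We use consecutive *rounds*, each opened by the same gain $G$. If $W=\int_\omega^Tu\le G$, the opening pair is
$$\big(0,\ \omega-(G-W)/R\big).$$
It contributes $G$, its height becomes the new floor $\omega$, and $u=0$ above that floor. A round whose total contribution is $\nu\ge0$ ends with $W=G-\nu$. Thus the first opening lowers the floor by $G/R$, and each later opening lowers it by $\nu/R$, where $\nu$ belongs to the preceding round. After the last round we clean the state.

*Case 1: $p=2q'$.* Choose $j\in S_a$ with $q_j=q'$. Open with $G=\epsilon^2$, and apply Lemma 5 with $\zeta=\epsilon^2$ and the strips $U_0,\dots,U_M$. Replace the $j$th pair of the cascade by $(h,\omega)$, where $h=\epsilon\sqrt{\lambda_0a_j/2}$.

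Since $u\le C\epsilon^2$ above the floor, this pair also leaves $u$ unchanged. It passes (3) by Lemma 5(c). The round has $0\le\nu\le C\epsilon^{2q'}$, so $N$ rounds suffice.

*Case 2: $p=q+1$.* All cascades in this case use $j=0$. We fit about $1/\epsilon$ pairs with $h\ge\epsilon/2$ into one round. The area given back after these pairs is collected in the order of the carries of a binary counter.

Let $C_1$ be the constant of Lemma 5 for $C_0=1$, and put
$$C_2=1+(M+3)C_1,\qquad \theta=\frac1{4C_1C_2}.$$
Choose the integer $J$ with $\theta/2<2^J\epsilon\le\theta$. Let $t_1=-2$ and $t_{i+1}=t_i+i^{-2}$, so that all $t_i<0$. For $1\le i\le J$ put $\zeta_i=C_2i^22^{J-i}\epsilon^2$. Then
$$\zeta_i\le\frac{i^22^{-i}\epsilon}{4C_1}\le\frac{\epsilon}{2C_1}. \tag{12}$$
A round consists of Step 0, followed by Steps 1 and 2 for each $l=1,\dots,2^J-1$.

*Step 0.* Open with $G=\epsilon$. Perform a cascade with $\zeta=\epsilon$, $C_0=1$, and strips $(\omega,\omega+1],U_1,\dots,U_M$. The profile is now a constant $u_0$ on $(\omega,\omega+1]$.

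*Step 1.* Enter $(u_0-l\epsilon^2,\omega)$. Perform a cascade with $\zeta=\epsilon^2$, $C_0=C_1$, and strips $U_1,\dots,U_{M+1}$.

*Step 2.* Let $2^{J-i}$ be the largest power of $2$ dividing $l$. Enter $(0,t_i)$. Perform a cascade with $\zeta=\zeta_i$, $C_0=1$, and strips $(t_i,t_{i+1}],U_1,\dots,U_M$.

We verify by induction that these steps are allowed. After Step 0 we have $u\le C_1\epsilon^2$ above $\omega+1$, and $\epsilon-C_1\epsilon^q\le\int_\omega^Tu\le\epsilon$. Since $q\ge2$, it follows that $3\epsilon/4\le u_0\le\epsilon$ for small $\epsilon$. Hence
$$\epsilon/2\le u_0-l\epsilon^2\le\epsilon.$$
All pairs in the later cascades have $h\le\epsilon/2$, by Lemma 5(a) and (12). They leave $u$ unchanged on $(\omega,\omega+1]$ and keep $u\le\epsilon/2$ above this strip. So the first pair of Step 1 contributes exactly $\epsilon^2$ and passes (3).

Each Step 0 or Step 2 leaves $u\le C_1\epsilon^{2^r}$ on $U_r$ for $1\le r\le M+1$. This is the hypothesis needed for the cascade in the next Step 1.

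In Step 2 the first pair makes $u$ vanish on all the strips used. It remains to bound its contribution, which is the value of $\int_{t_i}^Tu$ just before it is entered. Put $l'=l-2^{J-i}$. Either $l'=0$, or Step 2 at time $l'$ used an index smaller than $i$. In both cases $u\le C_1\epsilon^2$ above $t_i$ at the end of time $l'$.

Since then, each Step 1 has increased the integral by at most $\epsilon^2$, because a cascade gives back no more than the gain that precedes it. Each intervening Step 2 used an index larger than $i$. Its gain was therefore taken entirely above $t_i$, and the step did not increase the integral. Consequently
$$\int_{t_i}^Tu\le(M+3)C_1\epsilon^2+2^{J-i}\epsilon^2\le i^{-2}\zeta_i,$$
as Lemma 5 requires.

The index $i$ occurs $2^{i-1}$ times in a round. By Lemma 5(b), (12), and $q\ge2$,
$$0\le\nu\le C\Big(\epsilon^q+2^J\epsilon^{2q}+\epsilon^q\sum_{i\ge1}2^{i}(i^22^{-i})^q\Big)\le C'\epsilon^q.$$
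Each round supplies $2^J-1\ge\theta/(4\epsilon)$ pairs with $h\ge\epsilon/2$. Thus at most $1+4N\epsilon/\theta$ rounds are needed, and the floor drops by $O(\epsilon+N\epsilon^{q+1})$. □

**Lemma 7.** *Let $\rho>1$. For every small $R>0$ there is an eventually periodic admissible sequence in $[R/4,R]\times[0,1]$, with period $L=2M+2$. The pairs of its initial part and of one period have pairwise distinct $h$-coordinates and pairwise distinct $f$-coordinates.*

*Proof.* If $\lambda_0=0$, let $i$ be the least index with $\lambda_i>0$, and put $a_i=2$ and all other $a_k=0$. In either case, consider the block consisting of $M+1$ zeros followed by
$$1,\ -a_1,\ \dots,\ -a_M.$$
Its sum is negative. At each negative entry, the weighted sum in (3) involves only this block and is nonnegative. For $\lambda_0>0$ this follows from (5), and for $\lambda_0=0$ the weighted sum is $\lambda_i$.

Add the same $\delta>0$ to every entry so that the sum becomes zero. Extend the result periodically to $\beta_1,\beta_2,\dots$. For these numbers the left side of (3) is always at least $\delta$.

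Choose $\sigma>0$, independent of $R$, so small that all the numbers
$$y_k=R/2-\sigma R(\beta_1+\dots+\beta_k)$$
lie in $(R/4,R)$. Enter the anchors $(R,0)$ and $(R/4,1)$, and then $(R/2,0)$. For $k\ge1$, enter $(y_k,0)$ if $\beta_k\ge0$, and $(y_k,1)$ otherwise. By Lemma 2 the profile becomes $u\equiv y_k$, and the contribution is $\sigma R\beta_k$. The first three contributions are $\kappa^2$, $3\kappa R/4$, and $R/2$. Since $h\le R$, every test holds strictly when $R$ is small.

Now perturb the third pair and the $L$ periodic pairs into the interior of the rectangle, making the coordinates distinct. For each $t$, one period acts on $u(t)$ by a composition of maxima and minima with constants. Such a map is a projection onto an interval, so it is idempotent. The contributions are therefore periodic from the second period on. Admissibility thus amounts to finitely many inequalities, whose sides depend continuously on the pairs by Lemma 2. They persist under a small perturbation. □

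## 5. The Convergence Properties

The upper bounds use only the following condition.

**Assumption (A).** All pairs $z_k$ lie in a box $[0,\bar h]\times[\underline f,\bar f]$.

This holds when the iterates for (P) remain in a compact set. In the upper bounds, $C$ and $C'$ denote positive constants depending only on $\lambda,\gamma,\kappa$ and the box. We write $|Q|$ for the area of $Q$, and put
$$\mathcal J=\{k:\alpha_k<\gamma h_k^2/2\}.$$

**Lemma 8.** *Under (A), for each fixed $\sigma\ge0$,*
$$\sum_kh_k^{\sigma+2}\le C\Big(1+\sum_{k\in\mathcal J}h_k^{\sigma+1}\Big),$$
*where $C$ may also depend on $\sigma$.*

*Proof.* The two inequalities in (4) give
$$\frac\gamma2\sum_{k\notin\mathcal J}h_k^{\sigma+2}\le\iint_Qh^\sigma\,dh\,df+\Phi\sum_{k\in\mathcal J}h_k^{\sigma+1}.$$
For $k\in\mathcal J$, use $h_k^{\sigma+2}\le\bar hh_k^{\sigma+1}$. □

Let $\rho\le1$, and let the sequence be admissible and satisfy (A). Since $\lambda_0\le1$, test (3) implies $\alpha_k+\max\{\chi_k,0\}\ge\gamma h_k^2$. By (6) and (7), this reads
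$$V_k\ge\min\{(a*V)_k,(b*V)_k\}+\gamma h_k^2. \tag{13}$$
Induction gives $V_k\ge\gamma h_k^2$. Then (7), and (4) with $\sigma=0$, give
$$0\le V_k\le|Q|,\qquad (1-\rho)\gamma\sum_{i\le k}h_i^2\le|Q|. \tag{14}$$

When $\rho=1$, define
$$\mu_k=\min_{1\le i\le2M}V_{k-id}.$$
By Lemma 3, both averages in (13) are convex combinations of the values in this minimum. Hence
$$V_k\ge\mu_k+\gamma h_k^2,\qquad \mu_{k+d}\ge\mu_k. \tag{15}$$

**Lemma 9.** *Let $\rho=1$. Every infinite admissible sequence satisfying (A) obeys, for each $j\in\{0\}\cup S_a$,*
$$\sum_{k\ge0}\big(\min\{V_k,V_{k+j}\}-\mu_k\big)^{q_j}\le C.$$

*Proof.* Fix $k$. For multiples $i\ge-2Md$ of $d$, put $E_i=V_{k+i}-\mu_k$. By (14) and (15), $0\le E_i\le|Q|$. For $i\ge0$ we have $E_i\ge\gamma h_{k+i}^2$, and (4) gives
$$(a*E)_i=E_i-\alpha_{k+i}\le E_i+\Phi h_{k+i}\le C\sqrt{E_i}.$$
Together with (13), this yields
$$E_i\ge\min\{(a*E)_i,(b*E)_i\},\qquad E_i\ge(a*E)_i^2/C. \tag{16}$$

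Let $\zeta=\min\{E_0,E_j\}$. We claim that $E_i\ge\zeta^{2^{n_i}}/C_i$ whenever $n_i<\infty$, with $C_i$ independent of $k$. This is clear for $i=0$ and $i=j$. For other $i$, induction gives $(a*E)_i\ge\zeta^{2^{n_i^a}}/C$. If $n_i^b>n_i^a$, apply the second inequality in (16). If $n_i^b\le n_i^a$, then the same kind of lower bound holds for $(b*E)_i$, because $\zeta\le|Q|$, and we apply the first inequality.

By Lemma 4(c), there is a multiple $N$ of $d$ such that $n_{N-id}\le m_j$ for $1\le i\le2M$. The claim gives
$$\mu_{k+N}-\mu_k\ge\zeta^{q_j}/C.$$
Summed over $k$, the left side is at most $N|Q|$. □

**Theorem 10.** *Let $p$ be given by (9).*

*(a) If $\rho\le1$, every admissible sequence satisfying (A) obeys*
$$\sum_kh_k^p\le C.$$
*In particular, $h_k\to0$ if the sequence is infinite, and at most $C\epsilon^{-p}$ pairs have $h_k\ge\epsilon$.*

*(b) If $\rho\le1$, these bounds are sharp in the box $[0,1]\times[-5,M+1]$. For each small $\epsilon$, some admissible sequence in this box has at least $\epsilon^{-p}/C$ pairs with $h_k\ge\epsilon$. Moreover, a single admissible sequence in this box has $\sum h_k^r=\infty$ for all $0<r<p$.*

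*(c) If $\rho>1$, some bounded infinite admissible sequence has $\inf_kh_k>0$.*

*Proof.* (a) A finite sequence can be extended by pairs with $h=0$, so we may assume that it is infinite. For $\rho<1$, use (14). Let $\rho=1$. Lemma 9 with $j=0$ and (15) give
$$\sum_kh_k^{2q}\le C. \tag{17}$$
If $k\in\mathcal J$, then
$$(a*V)_k=V_k-\alpha_k>\mu_k+\gamma h_k^2/2.$$
So some $j\in S_a$ has $V_{k-j}>\mu_k+\gamma h_k^2/2$, and in particular $k-j\ge0$. Since $\mu_{k-j}\le\mu_k$,
$$\min\{V_{k-j},V_k\}-\mu_{k-j}\ge\gamma h_k^2/2.$$
Lemma 9 now gives $\sum_{k\in\mathcal J}h_k^{2q'}\le C$. By Lemma 8,
$$\sum_kh_k^{2q'+1}\le C. \tag{18}$$
Both $q$ and $q'$ are powers of $2$, and $q'\le q$. If $q'=q$, then $p=2q$ and (17) applies. Otherwise $p=q+1\ge2q'+1$ and (18) applies.

(b) After the anchors, enter $(0,-3)$ and $M$ idle pairs to obtain a clean state. Apply Lemma 6 with $N$ a sufficiently small fixed multiple of $\epsilon^{-p}$, rounded down. Rescaling $\epsilon$ by a constant proves the first statement.

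For the second, apply Lemma 6 successively with $\epsilon=2^{-i}$ and $N=\lceil2^{ip}/i^2\rceil$, for $i\ge i_0$. The total drop of the floor is at most $C\sum_{i\ge i_0}(2^{-i}+i^{-2})$, which is less than $1$ for large $i_0$. Stage $i$ adds at least a constant multiple of $2^{i(p-r)}/i^2$ to $\sum h_k^r$.

(c) This follows from Lemma 7. □

By (14) and (15), the first pair with $h_k<\epsilon$ appears within $O(\epsilon^{-2})$ updates whenever $\rho\le1$. The larger exponents measure how often the violation can return above $\epsilon$.

The reference iteration in [4] is allowed to vary. For equal weights, this freedom does not change the exponent.

**Theorem 11.** *Suppose that (A) holds and that, for each $k$, some $i\in\{0,\dots,M\}$ satisfies*
$$\frac{\alpha_k+\dots+\alpha_{k-i}}{i+1}\ge\gamma h_k^2.$$
*Then $\sum h_k^{2^M+1}\le C$, and no smaller exponent is valid for all such bounded sequences.*

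*Proof.* As before, we may assume that the sequence is infinite. Put $V_k=\alpha_0+\dots+\alpha_k$ and $\mu_k=\min\{V_{k-1},\dots,V_{k-M-1}\}$. Then $V_k\ge\mu_k+\gamma h_k^2$, so $\mu_k$ is nondecreasing and $0\le V_k\le|Q|$.

As in Lemma 9, the numbers $E_i=V_{k+i}-\mu_k$ satisfy $E_i\ge E_{i-1}^2/C$ for $i\ge1$. If $k\in\mathcal J$, then $E_{-1},E_0\ge\gamma h_k^2/2$. Hence
$$\mu_{k+M}-\mu_k=\min\{E_{-1},\dots,E_{M-1}\}\ge h_k^{2^M}/C.$$
Sum over $\mathcal J$ and apply Lemma 8. Sharpness follows from Theorem 10(b), since equal weights have $p=2^M+1$ by Corollary 13(a) below. □

Finally, the cycles of Lemma 7 occur in actual runs of the algorithm. As in Section 2, each accepted point is entered into the filter before the next trial.

**Theorem 12.** *Let $\rho>1$. Consider Algorithm A of [4] with test (3) and $H_k=I$, and fix its parameters so that the right side of its feasibility condition [4, (27)] is positive. There are a $C^\infty$ problem (P) with $n=2$, $m=1$ and a starting point for which, at every sufficiently small stopping tolerance, the following hold. Assumptions (A1)–(A5) of [4] are satisfied, every step is accepted, restoration is never called, and the iterates are eventually periodic with $\inf h_k>0$.*

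*Proof.* Choose $R$ smaller than the right side of [4, (27)] at the initial radius $\Delta_0$, and take the sequence of Lemma 7. Add a starting pair $z_{-1}$ in the same rectangle, with new coordinates; it is not entered into the filter.

For $\Gamma>0$, put $s_k=(-1)^k\sqrt{h_k}/\Gamma$. Since the period is even, these numbers form a finite set, and each has a unique successor. Let $\xi>0$ be the parameter of the quasi-normal subproblem [4, (5)]. For large $\Gamma$ we have $|s_{k+1}-s_k|<\Delta_0$, and there are $g_k>0$, depending only on $s_k$, with
$$\frac{g_k}{g_k^2+\xi}=\frac{1+\sqrt{h_{k+1}/h_k}}{\Gamma}.$$
Choose a smooth $\psi$ with $\psi'>0$ everywhere, $\psi(s_k)=\Gamma s_k$, and $\psi'(s_k)=g_k$. This is possible because the finitely many prescribed values increase with $s_k$ and the prescribed slopes are positive. Put
$$c(x)=\psi(x_1),\qquad f(x)=\varphi(x_1)+x_2^2,$$
where $\varphi$ is a polynomial with $\varphi(s_k)=f_k$ whose slopes are chosen below. Start at $(s_{-1},0)$.

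The point $(s_k,0)$ has the pair $z_k$. Its tangential step is zero. Its quasi-normal step minimizes $\frac12(\psi(s_k)+g_kd_1)^2+\frac\xi2\|d\|^2$, so it has $d_2=0$ and
$$d_1=-\frac{\Gamma s_kg_k}{g_k^2+\xi}=s_{k+1}-s_k.$$
The actual reduction is $f_k-f_{k+1}\ne0$, and the predicted reduction is $-\varphi'(s_k)d_1-d_1^2/2$. Choose $\varphi'(s_k)$ so that their ratio is $\max\{1,\eta_1\}$, where $\eta_1$ is the ratio threshold.

Every step then passes the ratio test, test (3), and the feasibility condition. The radius never falls below $\Delta_0$, so the argument repeats. The algorithm does not stop if its tolerance is below $R/4$. Assumptions (A1)–(A5) hold because the data are smooth, the iterates are bounded, $\nabla c\ne0$, the null space basis is $(0,1)^T$, and $H_k=I$. □

Thus [4, Theorem 15] cannot hold for arbitrary weights. The uphill steps in this example have negative predicted reduction, which Algorithm A permits.

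## 6. Some Examples

**Corollary 13.** *(a) Suppose that the weights are nonincreasing and $\lambda_0=\dots=\lambda_l>\lambda_{l+1}$, where $\lambda_{M+1}=0$. Then $p=2^l+1$.*

*(b) For a given $M$, the largest finite exponent is $2^M+1$.*

*(c) As $M$ and the weights vary, the finite exponents are exactly the numbers $2^l$ and $2^l+1$ with $l\ge1$.*

*Proof.* (a) Let $l=0$, and put $r_k=1-a_1-\dots-a_k$. Summation by parts in (5) gives
$$e_k=w_1r_{k-1}-\sum_{i=2}^k(w_{i-1}-w_i)r_{k-i}.$$
By induction $r_k\ge(1-w_1)r_{k-1}>0$. Hence $\rho<1$ and $p=2$.

Let $l\ge1$. Then $a_1=1$, $S_a=\{1\}$, and $\min S_b=l+1$. For $j=0$, recursion (8) gives $n_k=\min\{k,l\}$. For $j=1$ it gives $n_k=\min\{k,l\}-1$ when $k\ge1$. Thus $q=2^l$ and $q'=2^{l-1}$.

(b) This follows from Lemma 4(b) and part (a).

(c) By (9) and Lemma 4(b), no other values occur. In view of (a), it remains to obtain $2^l$ for $l\ge2$. Take $M=2l-1$ and $w_k=(2+(-1/2)^k)/3$ for $0\le k\le M$. Since $w_k=(w_{k-1}+w_{k-2})/2$ for $2\le k\le M$, we get $a_1=a_2=1/2$, $S_a=\{1,2\}$, and $\min S_b>M$. For $k\le M$ the levels are $\lceil k/2\rceil$ when $j=0$ and $\lfloor k/2\rfloor$ when $j=1$. Hence $q=q'=2^{l-1}$ and $p=2^l$. □

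Table 1 lists some values obtained from (5), (8), and (9). The weight of the current contribution is written first.

**Table 1**

| Weights proportional to | $\rho$ | $q$ | $q'$ | $p$ |
|---|---|---|---|---|
| $(2,1)$ | $1/2$ | – | – | $2$ |
| $(4,1,2)$ | $11/16$ | – | – | $2$ |
| $(1,1)$ | $1$ | $2$ | $1$ | $3$ |
| $(4,2,3)$ | $1$ | $2$ | $1$ | $3$ |
| $(8,4,6,5)$ | $1$ | $2$ | $2$ | $4$ |
| $(1,1,1)$ | $1$ | $4$ | $2$ | $5$ |
| $(1,1,1,1)$ | $1$ | $8$ | $4$ | $9$ |
| $(5,2,4)$ | $26/25$ | – | – | $\infty$ |
| $(1,2)$ | $2$ | – | – | $\infty$ |

The weights $(5,2,4)$ show that giving the current contribution the largest weight does not prevent cycling. Nonincreasing weights with $\lambda_0>\lambda_1$ retain the exponent $2$ of the monotone test for every memory length.
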